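# Four Statistics of Partitioned and Censored Data Certify the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-preserving inference from partitioned and censored (PAC) data assumes that partition-level mean differences are normal. It fits two parameters from four statistics: two quantiles, and the sum and the sum of squares between them. We ask whether the two spare statistics are enough to verify the assumption, and prove that they are when the censoring is sufficiently light. For every raw distribution, with no moment condition, the four statistics are asymptotically those of a normal law if and only if the central limit theorem (CLT) holds. This follows from a finite-sample bound, uniform over all raw distributions, which transfers any polynomial rate slower than $k^{-1/2}$ in the partition size $k$ from the four statistics to the Kolmogorov distance. The same argument produces four points at which convergence of normalized i.i.d. sums to the normal distribution function forces convergence everywhere. No three points have this property. For arbitrary censoring proportions, we prove that the four statistics upgrade asymptotic normality along a subsequence to the full CLT.

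**keywords:** partitioning and censoring (PAC), differential privacy, central limit theorem, restricted convergence, Berry–Esseen bound

## 1 Introduction

### 1.1 Background

Liu et al. (2023) compare the means of two groups of zero-inflated, right-skewed observations under differential privacy (DP). They split each group into $P$ partitions, form the $P$ differences of partition means, censor both tails, and fit a censored Gaussian likelihood. Their recommended method, 4S, sanitizes four statistics: the two censoring quantiles, and the sum and the sum of squares of the uncensored differences.

The Gaussian likelihood rests on the CLT within each partition. For clicks and purchases this is a substantive assumption. Nonzero values may be so rare that a partition contains only a few, and the tails may be so heavy that no partition size is large enough. Liu et al. assess the assumption with a histogram of the uncensored differences, which an analyst restricted to sanitized output cannot see.

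The censored likelihood, however, has four statistics and only two parameters. This suggests a question. *If the four statistics take the values that they would take under some normal law, must the partition-level data be approximately normal?* For arbitrary data the answer is plainly no. But partition-level data are sums of independent terms, and this changes the answer.

### 1.2 Our Contributions

*First*, under light censoring, we bound the Kolmogorov distance from normality at partition size $k$ by the misfit of the four statistics at sizes up to $k$ (Theorem 2). The constant does not depend on the raw distribution. *Second*, we deduce that four numbers characterize the CLT for i.i.d. sums. These can be the 4S statistics or four values of the distribution function (Corollary 3). *Third*, we show that three values never suffice, and that the bound fails if only one partition size is used (Theorem 4). *Fourth*, for arbitrary censoring proportions, we show that a vanishing misfit leaves two possibilities: the CLT holds, or the sums stay a fixed distance from every normal law (Theorem 5). *Finally*, we estimate the misfit with $\epsilon$-DP, without bounds on the data (Corollary 6).

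### 1.3 Related Work

Partitioning for privacy goes back to Nissim et al. (2007). Smith (2011), Evans et al. (2023) and Liu et al. (2023) rely on approximate normality of the partition-level statistics. Awan and Wang (2022) construct private goodness-of-fit tests from the whole empirical distribution function. We borrow their use of a minimum-distance statistic.

Deducing the CLT from partial information is the subject of the theory of restricted convergence, surveyed by Rossberg (1994). Rossberg (1974) proved that an infinitely divisible distribution function agreeing with the standard normal $\Phi$ on a half-line is $\Phi$. Rossberg and Siegel (1975) proved that convergence of normalized i.i.d. sums to $\Phi$ on a half-line implies the CLT. Corollary 3 replaces the half-line by four points.

The closest results on finite sets are those of Hall (1983) and Hall and Wightwick (1986). The latter show that any four points determine the *rate* in the CLT, up to terms of order $k^{-1/2}$. There the summands have a fixed distribution that is already assumed to obey the CLT. Here the CLT is the conclusion, and the bound is uniform over all distributions. Four *moments* are known to characterize normal convergence among infinitely divisible laws (see Arizmendi, 2013). Moments are unbounded statistics and are not available after censoring.

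Our proofs use the exponential tilting of Cramér (1938). The proof of Theorem 5 also draws on stochastic compactness (Feller, 1967; Pruitt, 1983), leading-term expansions (Hall, 1982), and the variation-diminishing property of the Gaussian kernel (Karlin, 1968).

Section 2 lists the results that we quote. Section 3 defines the misfit and its private estimate, Section 4 states the theorems, and Section 5 discusses their limits. Proofs are in the supplementary materials.

## 2 Preliminaries

Throughout, $Z$ is standard normal with density $\phi$, $\bar\Phi=1-\Phi$, and $\Rightarrow$ denotes weak convergence.

### 2.1 Differential privacy

Two datasets are neighbors if one record in one group is replaced. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr(\mathcal M(\mathbf y)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(\mathbf y')\in\mathcal S)$ for all neighbors $\mathbf y,\mathbf y'$ and events $\mathcal S$. If a statistic changes by at most $\Delta$ between neighbors, adding Laplace noise of scale $\Delta/\epsilon$ is $\epsilon$-DP (Dwork et al., 2006).

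### 2.2 Sums of independent variables

Let $S_n$ be a sum of $n$ independent copies of $X$. Let $\tilde X$ be the difference of two independent copies, and $\tilde S_n$ the corresponding sum.

**(F1) Berry–Esseen.** The Kolmogorov distance between the standardized $S_n$ and $Z$ is at most $n\mathbb E|X-\mathbb EX|^3/\operatorname{Var}(S_n)^{3/2}$.

**(F2) Concentration.** Put $\tilde D(r)=\mathbb E\min(\tilde X^2/r^2,1)$. Then, for an absolute constant $C$,
$$\Pr(|\tilde S_n|>r)\le n\tilde D(r),\qquad \sup_x\Pr(x\le S_n\le x+r)\le C\,(n\tilde D(r))^{-1/2}.$$
The first bound is Chebyshev's inequality after truncation. The second is due to Esseen (1968).

**(F3) Lattice expansion** (Esseen, 1945). Let $X$ be symmetric and integer valued, with span 1 and a finite third moment, and put $h=\operatorname{Var}(S_n)^{-1/2}$. Uniformly in $x$,
$$\Pr(hS_n\le x)=\Phi(x)+h\phi(x)\big(\lfloor x/h\rfloor-x/h+\tfrac12\big)+o(h).$$

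**(F4) Bounded variation.** The expectations of a function under two laws differ by at most its total variation times their Kolmogorov distance.

## 3 Methods

### 3.1 Problem Setting

Each partition contains $k$ independent observations of $Y_1$ and $k$ of $Y_0$. The partition-level differences $z_1,\dots,z_P$ are then independent copies of $S_k/k$, where $X=Y_1-Y_0$. We assume nothing about the law of $X$. The error of the normality assumption is
$$d_k=\inf_{a\in\mathbb R,\,b>0}\ \sup_x\big|\Pr(S_k\le a+bx)-\Phi(x)\big|.$$
We say that *the CLT holds* if $d_k\to0$.

### 3.2 The misfit of four statistics

For censoring proportions $\alpha,\beta>0$ with $\alpha+\beta<1$, the standardized cutoffs are $l=\Phi^{-1}(\alpha)$ and $u=\Phi^{-1}(1-\beta)$. The censored likelihood depends on the standardized data through the averages of
$$(\psi_1,\dots,\psi_4)=\big(\mathbf 1_{x\le l},\ \mathbf 1_{x\ge u},\ x\mathbf 1_{l<x<u},\ x^2\mathbf 1_{l<x<u}\big).\tag{4S}$$
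For fixed $x_1<x_2$ we also consider the quantile version
$$(\psi_1,\dots,\psi_4)=\big(\mathbf 1_{x\le l},\ \mathbf 1_{x\le u},\ \mathbf 1_{x\le x_1},\ \mathbf 1_{x\le x_2}\big).\tag{4Q}$$
For either list, define the *misfit*
$$\delta_k(a,b)=\max_{1\le i\le4}\Big|\mathbb E\psi_i\Big(\frac{S_k-a}{b}\Big)-\mathbb E\psi_i(Z)\Big|,\qquad \delta_k=\inf_{a\in\mathbb R,\,b>0}\delta_k(a,b).$$

The 4S method places the cutoffs at quantiles. For a continuous law, this is the choice of $(a,b)$ that makes the first two discrepancies zero. The larger of the other two is then an upper bound on $\delta_k$.

Let $B$ be the largest total variation among the $\psi_i$. By (F4), $\delta_k\le Bd_k$. Our question is whether this inequality has a converse.

### 3.3 A privacy-preserving check

**Algorithm 1.** The input is $z_1,\dots,z_P$, from a data-independent partition, and $\epsilon$.

1. Compute $\hat\delta=\inf_{a,b}\max_i\big|P^{-1}\sum_{p=1}^P\psi_i((z_p-a)/b)-\mathbb E\psi_i(Z)\big|$.
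2. Release $\delta^*=\hat\delta+\mathrm{Laplace}(B/(P\epsilon))$.

## 4 Theoretical Analysis

### 4.1 Four statistics bound the distance from normality

**Condition 1.** The cutoffs satisfy $A\le -l\le2A$ and $A\le u\le 2A$.

Large $A$ means light censoring. The two tails need not be censored equally.

**Theorem 2 (distribution-free normal approximation).** Fix $0<\gamma<1/2$ and one of the lists (4S), (4Q). There is $A_0$ such that, under Condition 1 with $A\ge A_0$, for every law of $X$ and every $k\ge1$,
$$d_k\le \frac{K}{k^{\gamma}}\Big(1+\max_{1\le j\le k}j^{\gamma}\delta_j\Big).\tag{1}$$
Here $A_0$ depends only on $\gamma$, and $K$ only on $A$ and $\gamma$. For (4Q), both also depend on $x_1,x_2$.

Three features of (1) are worth noting. *First*, it controls the whole distribution, including the censored tails. *Second*, together with $\delta_k\le Bd_k$, it shows that $\delta_k=O(k^{-\gamma})$ if and only if $d_k=O(k^{-\gamma})$. *Third*, it is uniform, so the degree of zero inflation may depend on $k$.

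The proof compares two quantities at each size $j$. One is the expected number $\lambda_j$ of summands that are as large as the spread of the sum. The other is a truncated Lyapunov ratio $L_j$. Large summands inflate a Gaussian tail by a relative amount of at least order $e^{A/2}\lambda_j$, while the remaining summands can deflate it by only a power of $A$ times $L_j$. A good fit therefore forces $\lambda_j\ll L_j$. But $L_j$ is bounded by a constant times an average of the $\lambda_i$ over $i\le j$, so both must be small.

**Corollary 3 (four numbers characterize the CLT).** Let $A$ be as in Theorem 2. For any law of $X$ and any constants $a_k\in\mathbb R$, $b_k>0$,
$$\delta_k(a_k,b_k)\to0\quad\Longleftrightarrow\quad (S_k-a_k)/b_k\Rightarrow Z.$$
In that case $\theta=\mathbb EX$ exists and $a_k=k\theta+o(b_k)$.

In particular, for every sufficiently large $A$, convergence of $\Pr(S_k\le a_k+b_kx)$ to $\Phi(x)$ at $x=-A,-1,1,A$ implies convergence at every $x$. For PAC data, an asymptotically perfect fit implies that the mean difference exists and is the center being fitted.

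### 4.2 What cannot be dropped

**Theorem 4 (three points and one partition size are insufficient).**

(a) For any three points there are independent nonnegative $Y_0,Y_1$ and constants $a_k,b_k$ such that $\Pr(S_k\le a_k+b_kx)=\Phi(x)$ at those points for every $k$, while $d_k$ is a positive constant.

(b) Take (4S) with any $\alpha=\beta$, and any $K>0$. There are $c>0$ and Bernoulli variables $Y_0,Y_1$, with success probability of order $1/k$, such that $d_k\ge K\delta_k+c$ for all large $k$.

Thus four is exactly the smallest number of points at which convergence can force the CLT. Part (b) shows why (1) involves several partition sizes: rare clicks can imitate the four Gaussian values closely at a single size.

### 4.3 Arbitrary censoring proportions

**Theorem 5 (a dichotomy).** Take (4S) with arbitrary $\alpha,\beta$. If $\delta_k\to0$, then either $d_k\to0$ or $\liminf_k d_k>0$.

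The hypothesis cannot be removed, since there are laws whose sums are asymptotically normal only along a subsequence (Feller, 1971, XVII.9).

### 4.4 Consistency of the private check

**Corollary 6.** Algorithm 1 is $\epsilon$-DP. With probability at least $1-\zeta$,
$$|\delta^*-\delta_k|\le B\sqrt{\frac{\log(4/\zeta)}{2P}}+\frac{B\log(2/\zeta)}{P\epsilon}.$$
Let $A$ be as in Theorem 2, and let $k\to\infty$ through all integers, with $P\to\infty$ and $P\epsilon\to\infty$. Then $\delta^*\to0$ in probability if and only if the CLT holds.

## 5 Discussion

Under light censoring, the statistics used to fit the censored Gaussian likelihood also determine whether its normality assumption is asymptotically correct. If the CLT fails, censoring cannot hide the failure, even from these four numbers.

The result is structural. The constants in Theorem 2 can be computed from the proof, but $A_0$ is large and $K=e^{O(A^2)}$, so (1) is not a usable numerical guarantee for a thousand partitions. We have not proved Theorem 2 for (4S) at the proportions used by Liu et al., such as $\alpha=\beta=0.1$. At those proportions Theorem 5 applies. So does (4Q), with $x_1,x_2$ at the censoring cutoffs and two additional tail counts.

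We conjecture that the second alternative in Theorem 5 never occurs. We also leave open the endpoint $\gamma=1/2$ in (1).

## References

- Arizmendi, O. (2013). Convergence of the fourth moment and infinite divisibility. arXiv:1306.2674.
- Awan, J. and Wang, Y. (2022). Differentially private Kolmogorov–Smirnov-type tests. arXiv:2208.06236.
- Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Evans, G., King, G., Schwenzfeier, M. and Thakurta, A. (2023). Statistically valid inferences from privacy-protected data. *Amer. Polit. Sci. Rev.* 117.
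- Feller, W. (1967). On regular variation and local limit theorems. *Proc. Fifth Berkeley Symp.* II.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*. Pitman.
- Hall, P. (1983). Sets which determine the rate of convergence in the central limit theorem. *Ann. Probab.* 11, 355–361.
- Hall, P. and Wightwick, J. C. H. (1986). Convergence determining sets in the central limit theorem. *Probab. Theory Related Fields* 71, 1–17.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Liu, F., Zhou, R., Li, Y. P., Honaker, J. and Shen, M. (2023). Privacy-preserving inference of group mean difference in zero-inflated right skewed data with partitioning and censoring. arXiv:2304.04359.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
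- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Pruitt, W. E. (1983). The class of limit laws for stochastically compact normed sums. *Ann. Probab.* 11.
- Rossberg, H.-J. (1974). On a problem of Kolmogorov concerning the normal distribution. *Teor. Veroyatnost. i Primenen.* 19.
- Rossberg, H.-J. (1994). Limit theorems involving restricted convergence. *Theory Probab. Appl.* 39, 298–314.
- Rossberg, H.-J. and Siegel, G. (1975). Continuation of convergence in the central limit theorem. *Teor. Veroyatnost. i Primenen.* 20, 885–887.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

# Supplementary Materials: Proofs

## Proof of Theorem 2

In this proof $c$, $C$ and the constants in $O(\cdot)$ do not depend on $A$, $j$ or the law of $X$. For (4Q) they may depend on $x_1,x_2$. The constant $C_A$ may also depend on $A$, which is taken sufficiently large throughout.

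Translating $X$ changes neither $d_j$ nor $\delta_j$, so assume that $0$ is a median of $X$. Put
$$D(r)=\mathbb E\min(X^2/r^2,1).$$
This function is continuous and nonincreasing, with $D(0+)=\Pr(X\ne0)$ and $D(\infty)=0$. It is strictly decreasing wherever $D<D(0+)$, and $r^2D(r)$ is nondecreasing.

If $j\Pr(X\ne0)>1$, let $r_j$ be the unique solution of $jD(r_j)=1$, and set
$$\lambda_j=j\Pr(|X|>r_j),\qquad L_j=j\,\mathbb E\min(|X|^3/r_j^3,1).$$
Otherwise set $\lambda_j=L_j=1$. This includes $j=0$ and $j=1$. In all cases $\lambda_j\le L_j\le1$.

**Lemma S1.** For every $k\ge1$, $\ L_k\le6\int_0^1\lambda_{\lfloor s^2k\rfloor}\,ds$.

*Proof.* If $r_k$ is undefined, the integrand equals 1. Otherwise
$$L_k=3\int_0^1s^2k\Pr(|X|>sr_k)\,ds.$$
Fix $s$ and let $j=\lfloor s^2k\rfloor$. We have
$$s^2k\Pr(|X|>sr_k)\le s^2kD(sr_k)\le kD(r_k)=1,$$
which suffices if $r_j$ is undefined. If $r_j$ is defined, the same display gives $jD(sr_k)\le1$, so $r_j\le sr_k$. Since $s^2k\le2j$, it follows that $s^2k\Pr(|X|>sr_k)\le2\lambda_j$. ∎

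**Lemma S2.** Suppose $L=L_j<A^{-8}$, and rescale $X$ so that $r_j=1$. Let $Y$ have the law of $X$ given $|X|\le1/A$. Let $T_n$ be a sum of $n$ independent copies of $Y$, with mean $\mu_n$ and standard deviation $s_n$. Then $j\ge A^{16}$, and for $n\in\{j-1,j\}$ we have $1/2\le s_n\le1.1$ and
$$\Pr(T_n>\mu_n+s_nx)=\bar\Phi(x)\big(1+O(A^3L)\big),\qquad 0\le x\le3A.\tag{2}$$
Moreover,
$$\sup_x|\Pr(S_j\le\mu_j+s_jx)-\Phi(x)|\le CA^3L.\tag{3}$$

*Proof.* Jensen's inequality gives $L\ge j^{-1/2}$, so $j\ge A^{16}$. By Markov's inequality,
$$\Lambda:=j\Pr(|X|>1/A)\le A^3L\le A^{-5}.$$
Since $j\mathbb E[X^2;|X|\le1/A]\in[1-\Lambda,1]$, we have $n\mathbb EY^2\in[0.9,1.1]$. Since $0$ is a median of $X$, both $\Pr(Y>0)$ and $\Pr(Y<0)$ are at most $0.6$. Cauchy–Schwarz then gives $(\mathbb EY)^2\le0.6\,\mathbb EY^2$, and the bounds on $s_n$ follow.

Put $V=(Y-\mathbb EY)/s_n$. Then $|V|\le4/A$ and $n\mathbb E|V|^3\le CL$. The laws of $S_j$ and $T_j$ are within $\Lambda$ in total variation, so (F1) gives (3).

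Let $\Gamma(t)=n\log\mathbb Ee^{tV}$. For $0\le t\le3A$, tilting the law of $V$ by $e^{tV}$ multiplies it by a density at most $e^{24}$. The tilted third absolute central moment is therefore at most $CL/n$, and $|\Gamma'''(t)|\le CL$. Hence
$$\Gamma(x)=x^2/2+O(A^3L),\quad \Gamma'(x)=x+O(A^2L),\quad \Gamma''(x)=1+O(AL).$$
Write $T=(T_n-\mu_n)/s_n$, and let $\mathbb E_x$ denote expectation under the tilt $t=x$. By (F1), the tilted law of $T-x$ is within $CA^2L$ of $\Phi$. The function $e^{-xw}\mathbf 1_{w>0}$ has total variation at most 2, so (F4) gives
$$\Pr(T>x)=e^{\Gamma(x)-x^2}\,\mathbb E_x[e^{-x(T-x)};T>x]=e^{\Gamma(x)-x^2}\big(e^{x^2/2}\bar\Phi(x)+O(A^2L)\big).$$
Since $e^{x^2/2}\bar\Phi(x)\ge c/A$, this proves (2). ∎

**Lemma S3.** For every $j\ge1$,
$$\lambda_j\le C_A(\delta_j+j^{-1/2})+e^{-cA}L_j.$$

*Proof.* Fix $(a,b)$, and put $W=(S_j-a)/b$ and $\delta=\delta_j(a,b)$. It suffices to prove the bound with $\delta$ in place of $\delta_j$. Since $\lambda_j\le1$, we may assume $\delta\le e^{-3A^2}$ and $j\ge A^2$. Then both $\Pr(W>u)$ and $\Pr(W<l)$ are at most $e^{-A^2/2}$.

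Let $U$ be $W$ clipped to $[-2A,2A]$. There are positive constants $R,q,t$, independent of $A$, such that
$$\Pr(|W|\le R)\ge q,\qquad \operatorname{sd}(U)\ge2t.\tag{4}$$
For (4Q), this holds because each of $(-\infty,x_1]$, $(x_1,x_2]$ and $(x_2,\infty)$ has probability bounded below. For (4S), the variable $W\mathbf 1_{l<W<u}$ has mean near 0 and second moment near 1. It equals both $W$ and $U$ outside an event of probability at most $2e^{-A^2/2}$. Thus $\operatorname{sd}(U)$ is near 1, and Chebyshev's inequality gives the first bound.

*Step 1: large summands are rare.* We first show that
$$j\Pr(|X|>tb)\le2e^{-cA}.\tag{5}$$
Let $p=\min\{\Pr(X>tb),\,q/(4j)\}$, and suppose $p>0$. Let $\pi_+$ and $\pi_-$ be the laws of $X$ given $X>tb$ and given $X\le0$. Because $0$ is a median, the law of $X$ can be written as
$$\tfrac12\pi_0+(\tfrac12-p)\pi_-+p\pi_+$$
for some probability measure $\pi_0$.

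We can therefore generate $S_j$ in two stages. First draw $j$ variables from $\frac12\pi_0+\frac12\pi_-$, mark those drawn from $\pi_-$, and call the sum $S'$. Then replace each marked variable, independently with probability $2p$, by a draw from $\pi_+$. Each replacement raises the sum by more than $tb$.

The probability of any replacement is at most $jp\le q/4$. The probability of fewer than $j/4$ marks is at most $4/j\le q/4$. By (4), with probability at least $q/2$, we have $S'\ge a-Rb$ and at least $j/4$ marks.

On this event, $N=\lceil(u+R)/t\rceil$ replacements force $W>u$. Note that $N\le CA\le j/4$. With $n=\lceil j/4\rceil$, we obtain
$$e^{-A^2/2}\ge\frac q2\binom nN(2p)^N(1-2p)^n\ge\frac q4\Big(\frac{jp}{2N}\Big)^N.$$
Thus $jp\le e^{-cA}<q/4$, which also shows that $p=\Pr(X>tb)$. The lower tail is treated in the same way, and (5) follows.

Next suppose $jD(tb)\le1$. Then $\sum_{i\le j}X_i\mathbf 1_{|X_i|\le tb}$ has standard deviation at most $tb$. By (5), it equals $S_j$ with probability at least $1-2e^{-cA}$. Clipping does not increase variance, so
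$$\operatorname{sd}(U)\le t+4A\sqrt{2e^{-cA}}<2t,$$
contrary to (4). Hence $jD(tb)>1$, so $r_j$ is defined and exceeds $tb$. By (5), $\lambda_j\le2e^{-cA}$.

If $L_j\ge A^{-8}$, this proves the lemma after decreasing $c$. From now on assume $L=L_j<A^{-8}$, and use the notation and scaling of Lemma S2.

*Step 2: the fitted location and scale are accurate.* Put $m=(\mu_j-a)/b$ and $\sigma=s_j/b$. Each $\psi_i$ has total variation at most $16A^2$. By (3) and (F4),
$$|\mathbb E\psi_i(m+\sigma Z)-\mathbb E\psi_i(Z)|\le\omega:=\delta+CA^5L\le CA^{-3}.$$
We claim that
$$|m|+|\sigma-1|\le C\omega.\tag{6}$$
For (4Q), we have $(x_i-m)/\sigma=x_i+O(\omega)$ for $i=1,2$, which gives (6).

For (4S), (3) and (4) give $\Pr(|m+\sigma Z|\le R)\ge q/2$, so $|m|,\sigma\le C$. Write
$$\big(\mathbb E\psi_3(m+\sigma Z),\ \mathbb E\psi_4(m+\sigma Z)\big)=(m,\ m^2+\sigma^2)-H(m,\sigma),$$
where $H$ consists of the Gaussian integrals over the complement of $(l,u)$. As $A\to\infty$, $H\to0$ uniformly on bounded sets. Hence $(m,\sigma)$ lies in any prescribed neighborhood of $(0,1)$ once $A$ is large. Differentiating the Gaussian density shows that the derivative of $H$ also tends to zero uniformly near $(0,1)$. The map $(m,\sigma)\mapsto(m,m^2+\sigma^2)$ has a Lipschitz inverse there, and (6) follows.

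Consequently $x:=(u-m)/\sigma=u+O(A\omega)$. Since $\phi(w)/\bar\Phi(w)\le1+w$ for $w\ge0$,
$$\bar\Phi(x)=\bar\Phi(u)\big(1+O(A^2\omega)\big).\tag{7}$$

*Step 3: one large summand inflates a tail.* Suppose $j\Pr(X>1)\ge\lambda_j/2$. Otherwise apply what follows to $-X$ and the lower tail.

The event $W>u$ is the event $S_j>\mu_j+s_jx$. Consider two disjoint cases: all summands lie in $[-1/A,1/A]$, or one exceeds 1 and all the others lie in that interval. They give
$$\bar\Phi(u)+\delta\ge(1-\Lambda)\Big[\Pr(T_j>\mu_j+s_jx)+\frac{\lambda_j}2\Pr(T_{j-1}>\mu_j+s_jx-1)\Big].\tag{8}$$
By (2) and (7), the first probability is at least $\bar\Phi(u)(1-CA^2\omega)$. The standardized threshold in the second is
$$x\sqrt{\frac j{j-1}}-\frac{1-\mathbb EY}{s_{j-1}}\le u-\frac12.$$
By (2), the second probability is therefore at least
$$\tfrac12\bar\Phi(u-\tfrac12)=\tfrac12\int_u^\infty e^{w/2-1/8}\phi(w)\,dw\ge ce^{A/2}\bar\Phi(u).$$
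Dividing (8) by $\bar\Phi(u)\ge e^{-3A^2}$ yields
$$ce^{A/2}\lambda_j\le e^{3A^2}\delta+\Lambda+CA^2\omega\le C_A\delta+CA^7L.$$
This proves the lemma. ∎

*Completion of the proof.* Put
$$M=\max_{1\le j\le k}j^\gamma\lambda_j,\qquad E=1+\max_{1\le j\le k}j^\gamma\delta_j.$$
Since $\lambda_0=\lambda_1=1$, we have $\lambda_i\le2M(i+1)^{-\gamma}$ for $0\le i\le k$. For $1\le j\le k$, Lemma S1 gives
$$L_j\le12M\int_0^1(s^2j)^{-\gamma}ds=\frac{12M}{1-2\gamma}\,j^{-\gamma}.\tag{9}$$
Lemma S3 then gives $M\le C_AE+12e^{-cA}M/(1-2\gamma)$. For large $A$ the last term is at most $M/2$, so $M\le2C_AE$.

Finally, $d_k\le A^8L_k$. This is trivial if $L_k\ge A^{-8}$, and follows from (3) otherwise. Together with (9), it proves (1). ∎

## Proof of Corollary 3

We record a fact that holds for all $l<u$, along any sequence of values of $k$:
$$d_k\to0\ \text{ and }\ \delta_k(a_k,b_k)\to0\quad\text{imply}\quad W_k:=(S_k-a_k)/b_k\Rightarrow Z.\tag{10}$$
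Indeed, the law of $W_k$ is within $o(1)$ of some $N(m_k,\sigma_k^2)$ in Kolmogorov distance. The first two discrepancies force $(l-m_k)/\sigma_k\to l$ and $(u-m_k)/\sigma_k\to u$. Hence $m_k\to0$ and $\sigma_k\to1$.

If $\delta_k(a_k,b_k)\to0$, then $k^{-\gamma}\max_{j\le k}j^\gamma\delta_j\to0$. Theorem 2 gives $d_k\to0$, and (10) applies. The converse holds because the $\psi_i$ are bounded and continuous almost everywhere.

A law in the domain of attraction of the normal law has a mean $\theta$, and its sums may be centered at $k\theta$ (Feller, 1971, XVII.5). Convergence of types gives $a_k=k\theta+o(b_k)$. ∎

## Proof of Theorem 4

(a) Let the points be $y_1<y_2<y_3$. Let $V,V'$ be independent positive stable variables with $\mathbb Ee^{-sV}=e^{-s^\eta}$, where $0<\eta<1$. For $w\in[0,1]$ take $Y_1=wV$ and $Y_0=(1-w)V'$. Then $X$ is stable and not normal, and $k^{-1/\eta}S_k$ has the law of $X$. So $d_k$ is a positive constant.

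Let $q_i$ be the $\Phi(y_i)$-quantile of $X$. Stable distribution functions are continuous and strictly increasing on their supports. Hence $J(w)=(q_3-q_2)/(q_2-q_1)$ is continuous in $w$.

As $\eta\to0$, the identity $\mathbb E\exp\{-(sV^\eta)^{1/\eta}\}=e^{-s}$ gives $\Pr(V^\eta\le1/s)\to e^{-s}$. At $w=1$, the numbers $q_i^\eta$ therefore tend to distinct positive limits, and $J(1)\ge q_3/q_2-1\to\infty$. By reflection, $J(0)\to0$.

For small $\eta$, some $w$ thus satisfies $J(w)=(y_3-y_2)/(y_2-y_1)$. An increasing affine map then takes each $q_i$ to $y_i$, as required.

(b) Write $u=-l=A$, and let $h=A/(N+\frac12)$ for a large integer $N$. Let $S$ be the difference of two independent Poisson variables of mean $1/(2h^2)$. It is a sum of $(2N+1)^2$ independent copies of a fixed symmetric lattice variable, so (F3) applies to $hS$.

The sawtooth term in (F3) vanishes at $x=\pm A$, so both tail discrepancies are $o(h)$. The truncated mean is zero by symmetry. The truncated second moment has discrepancy $o(h)$, by integration by parts and the Riemann–Lebesgue lemma.

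On the other hand, (F3) shows that $hS$ has an atom of size $h\phi(0)+o(h)$ at zero. Its Kolmogorov distance from every normal law is therefore at least $h/6$ for small $h$. Fix $N$ so that this distance exceeds $K$ times the misfit.

Now let $Y_0,Y_1$ be Bernoulli with success probability $1/(2kh^2)$. Then $S_k\to S$ in total variation, and the strict gap persists for all large $k$. ∎

## Proof of Theorem 5

Choose $a_k,b_k$ with $\delta_k(a_k,b_k)\to0$, and let $F_k$ be the law of $W_k=(S_k-a_k)/b_k$. Constants may now depend on $l$ and $u$.

*Step 1: the sequence is tight and its limits are uniformly smooth.* The conditional law of $W_k$ on $(l,u)$ has a convergent mean and a variance bounded below. Hence there are $l<x_-<x_+<u$ and $\eta>0$ such that both $(l,x_-]$ and $[x_+,u)$ have $F_k$-mass at least $2\eta$ for large $k$. The two bounds in (F2) give
$$c\le k\tilde D(b_k)\le C.\tag{11}$$
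In particular, $b_k\to\infty$.

If $0\le n\le c_1k$ with $c_1$ small, (F2) gives $\Pr(|\tilde S_n|>b_k)\le\eta$. By Fubini's theorem, some constant $e$ satisfies $\Pr(|S_n-e|>b_k)\le\eta$. Therefore, for large $k$,
$$\Pr\big(S_{k+n}\le a_k+e+(l-1)b_k\big)\le\alpha+\eta+o(1)<\Pr(W_{k+n}\le x_-).$$
This and its mirror image show that
$$a_k+e+(l-1)b_k<a_{k+n}+x_\pm b_{k+n}<a_k+e+(u+1)b_k.$$
Thus $b_{k+n}\le Cb_k$. Iterating gives $p>0$ such that $b_n\le C(n/k)^{1/p}b_k$ whenever $n\ge k$ and $k$ is large.

For large $r$ and any $t\ge1$, let $k$ and $n$ be the largest indices with $b_k\le r$ and $b_n\le tr$. Then $tb_k<b_{n+1}$, so $n/k\ge ct^p$. By (11), $\tilde D(tr)\le C/n$ and $\tilde D(r)\ge c/(k+1)$. Hence
$$\tilde D(tr)\le Ct^{-p}\tilde D(r).\tag{12}$$
It follows that $\Pr(|\tilde S_k|>tb_k)\le Ct^{-p}$. Since the $F_k$-mass of $(l,u)$ is bounded below, $(F_k)$ is tight.

Fix $t$ so that the factor in (12) is at most $1/2$. Then
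$$\tilde D(tr)\le\tilde D(r)-\tilde D(tr)\le r^{-2}\,\mathbb E[\tilde X^2;|\tilde X|\le tr].$$
Use this bound, (11), (12), and $1-\cos y\ge y^2/3$ for $|y|\le1$. For fixed $|\xi|\ge1$ and large $k$, they give
$$|\hat F_k(\xi)|^2\le e^{-k\mathbb E(1-\cos(\xi\tilde X/b_k))}\le e^{-ck\tilde D(b_k/|\xi|)}\le e^{-c|\xi|^p}.$$
Every subsequential limit $G$ is infinitely divisible by Khinchin's theorem, and satisfies
$$|\hat G(\xi)|\le Ce^{-c|\xi|^p}.\tag{13}$$
In particular $G$ is continuous, so it matches all four Gaussian expectations exactly.

*Step 2: no limit other than $\Phi$ is close to $\Phi$.* Write
$$\log\hat G(\xi)=im\xi-\frac{\sigma^2\xi^2}2+\int\big(e^{i\xi y}-1-i\xi y\mathbf 1_{|y|\le1}\big)\nu(dy),$$
and put
$$v=\sigma^2+\int_{|y|\le1}y^2d\nu-1,\qquad\kappa=\int_{|y|\le1}y^3d\nu,\qquad\tau=\int\min(y^4,1)\,d\nu.$$
Let $\rho=|m|+|v|+|\kappa|+\tau$. As $G\Rightarrow\Phi$, we have $\rho\to0$ (Sato, 1999, Theorem 8.7). We show that a small $\rho$ must be zero.

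Let $\mathcal V$ be the five-dimensional span of $1,\psi_1,\dots,\psi_4$. For $\psi\in\mathcal V$, put $g(y)=\mathbb E\psi(Z+y)$ and
$$R_g(y)=g(y)-g(0)-\mathbf 1_{|y|\le1}\sum_{i=1}^3g^{(i)}(0)\,y^i/i!.$$
Then $|R_g(y)|\le C\min(y^4,1)$. We claim that, for $\rho\le1$,
$$0=\int\psi\,dG-g(0)=mg'(0)+\frac v2g''(0)+\frac\kappa6g'''(0)+\int R_g\,d\nu+O(\rho^2).\tag{14}$$

To see this, let $G_0$ be $G$ with the jumps $|y|>1$ removed. Then $|\hat G_0|\le e^{2\tau}|\hat G|$ and $\hat G_0=e^{-\xi^2/2+\Delta(\xi)}$, where $|\Delta(\xi)|\le\rho|\xi|(1+|\xi|)^3$. Taylor's formula gives
$$\big|\hat G_0-e^{-\xi^2/2}(1+\Delta)\big|\le\tfrac12|\Delta|^2\max\{e^{-\xi^2/2},|\hat G_0|\}.$$
By (13), the right side divided by $|\xi|$ has integral $O(\rho^2)$. Fourier inversion for distribution functions, followed by integration by parts, gives uniformly in $y$
$$\int\psi(x+y)\,G_0(dx)=g(y)+\mathcal Lg(y)+O(\rho^2),$$
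where
$$\mathcal Lg(y)=mg'(y)+\frac v2g''(y)+\int_{|w|\le1}\Big(g(y+w)-g(y)-wg'(y)-\frac{w^2}2g''(y)\Big)\nu(dw)=O(\rho).$$
Restoring the large jumps, whose total rate is at most $\tau$, adds $\int_{|y|>1}(g(y)-g(0))\,d\nu+O(\rho^2)$ at $y=0$. This proves (14).

A nonzero $\psi\in\mathcal V$ is constant on each tail and quadratic between them. It has at most four sign changes, and at most three if either tail value is zero. Suppose its sign changes are at $w_1,\dots,w_r$. Applying $\prod_i(d/dy-w_i)$ to
$$e^{y^2/2}g(y)=\int\psi(x)\phi(x)e^{xy}dx$$
produces a function with no zeros. By Rolle's theorem, $g$ has at most $r$ zeros, counted with multiplicity.

The linear map $\psi\mapsto(g(0),\dots,g^{(4)}(0))$ is therefore injective on $\mathcal V$, and hence bijective. Choose $g_1,\dots,g_4$ with $g_n^{(i)}(0)=\mathbf 1_{i=n}$ for $0\le i\le4$.

The function $g_4$ has a zero of order four at the origin. It consequently has no other zeros, and its limits at $\pm\infty$ are nonzero. Thus $R_{g_4}=g_4\ge c\min(y^4,1)$, and (14) gives $\tau\le C\rho^2$. Applying (14) to $g_1,g_2,g_3$ gives $|m|+|v|+|\kappa|\le C(\tau+\rho^2)$. Hence $\rho\le C\rho^2$. If $\rho$ is small, then $\rho=0$ and $G=\Phi$.

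*Step 3: conclusion.* Suppose $\liminf d_k=0$. By (10), $\Phi$ is a subsequential limit of $(F_k)$. By Step 2, there is $\eta_1>0$ such that no limit has Lévy distance in $(0,\eta_1]$ from $\Phi$.

If $F_k$ does not converge to $\Phi$, there are infinitely many $k$ for which $F_k$ is within $\eta_1$ of $\Phi$ and $F_{k+1}$ is not. Along these $k$, $F_k\Rightarrow\Phi$. Since $X/b_k\to0$ in probability, $d_{k+1}\to0$ along them as well. Then (10) gives $F_{k+1}\Rightarrow\Phi$, a contradiction. Hence $F_k\Rightarrow\Phi$ and $d_k\to0$. ∎

## Proof of Corollary 6

Replacing one record changes one $z_p$. For every $(a,b)$, each average in Algorithm 1 then changes by at most $B/P$, and so does $\hat\delta$. This proves $\epsilon$-DP.

By (F4), $|\hat\delta-\delta_k|$ is at most $B$ times the Kolmogorov distance between the empirical and true laws of the $z_p$. This distance exceeds $t$ with probability at most $2e^{-2Pt^2}$ (Massart, 1990). The Laplace tail bound gives the stated inequality. The last assertion follows because $\delta_k\to0$ if and only if $d_k\to0$, by Theorem 2 and $\delta_k\le Bd_k$. ∎
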